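# Speedup factor 2 for priority and period optimization in constrained-deadline fixed-priority systems with linear design constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the joint choice of priorities and periods in distributed fixed-priority systems. The objective and the design constraints, such as end-to-end deadlines, are linear in the periods and in upper bounds on the response times. Tasks are independent and sporadic, have constrained deadlines, and are already allocated to resources, each either preemptive or non-preemptive. Periods may be fixed or may be real-valued variables. We give a polynomial-time algorithm that either proves the problem infeasible, or returns a design that meets every constraint on resources of twice the speed and costs no more than any design for the original resources. The factor 2 is optimal unless P = NP: for every fixed $s<2$, it is NP-hard to distinguish feasible instances from instances that remain infeasible at speed $s$. The algorithm rests on a structural theorem. In this model, every convex combination of schedulable deadline and period vectors is schedulable at speed 2 with deadline monotonic priorities.

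**Keywords** Design optimization · Priority assignment · Period assignment · End-to-end latency · Speedup factor

## 1 Introduction

Designing a distributed real-time system means choosing priorities and periods on many processors and buses at once. Each resource must be schedulable, and the resulting response times must satisfy requirements that tie the resources together.

Such requirements take several forms. The *first* is an end-to-end deadline, which bounds the sum of the periods and worst-case response times (WCRTs) along a chain of tasks and messages (Davare et al. 2007). The *second* is a control cost, modeled as a weighted sum of WCRTs and periods. The *third* is a robustness margin, such as the smallest laxity among the chains.

Zhao and Zeng (2019) treat these problems, for fixed periods, in one framework. They give each task a *virtual deadline* that bounds its WCRT, and let an integer program choose the virtual deadlines. An unschedulable choice is excluded by a disjunction derived from a Maximal Unschedulable Deadline Assignment (MUDA). Zhao et al. (2018) extend the approach to periods. The method is very fast on industrial case studies. However, it has no polynomial bound on its running time, and Zhao and Zeng observe that it slows down when the objective is sensitive to many virtual deadlines.

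The disjunctions are needed because the schedulable region is not convex. This raises two questions. How far from convex is the region? And what can an efficient algorithm guarantee on every instance?

We show that both questions have the same answer, a factor of 2 in resource speed. Our results concern independent sporadic tasks with constrained deadlines and a given allocation to preemptive or non-preemptive resources. The contributions are as follows.

- We introduce *workload cuts*. These are linear inequalities in the virtual deadlines and periods that hold under every schedulable priority order (Theorems 3 and 6).
- We prove that a design satisfying all workload cuts is schedulable at speed 2. Hence the convex hull of the schedulable region lies inside the region for speed 2 (Theorem 9).
- We give a polynomial-time algorithm with speedup factor 2, for any number of resources and any linear objective and constraints over real variables (Theorem 10).
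- We prove that every smaller factor is NP-hard to achieve, even with fixed periods, unit execution times, and a bounded number of tasks per resource and per chain (Theorem 12).

Section 2 defines the problem, and Sect. 3 introduces workload cuts. Sections 4 and 5 treat preemptive and non-preemptive scheduling. Section 6 presents the algorithm, and Sect. 7 the matching lower bound. Section 8 applies the results to latency minimization without speedup and to task allocation. Section 9 reviews related work, and Sect. 10 concludes.

## 2 System model and notations

A system consists of *resources* (processors or buses) and independent sporadic tasks. Each task $\tau_i$ is allocated to one resource and has a positive integer worst-case execution time $C_i$. Its period (minimum inter-arrival time) $T_i$ and its virtual deadline $d_i$ are real-valued design variables. Throughout the paper they satisfy

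$$C_i\le d_i\le T_i. \tag{1}$$

Time is continuous. A job is *pending* from the instant of its release until it finishes, and the jobs of one task are served in release order. The tasks on a resource have distinct fixed priorities. A *preemptive* resource always executes the pending job of highest priority. A *non-preemptive* resource, whenever it is free, starts the pending job of highest priority and runs it to completion. At speed $s$, a job of $\tau_i$ needs at most $C_i/s$ time units.

**Definition 1** A priority order *meets* $(\mathbf d,\mathbf T)$ at speed $s$ if, for every legal release sequence, each job of each task $\tau_i$ finishes within $d_i$ of its release. We write $\mathcal F_s$ for the set of vectors $(\mathbf d,\mathbf T)$ that satisfy (1) and are met at speed $s$ by some priority order on every resource.

The definition refers to true response times. Thus $\mathcal F_1$ contains every design accepted by any safe analysis of this model.

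Let $\mathbf x=(\mathbf d,\mathbf T,\mathbf y)$, where $\mathbf y$ is a vector of auxiliary real variables. The design problem is

$$\min\ \mathbf c^{\top}\mathbf x\qquad\text{s.t.}\qquad \mathbf x\in\mathcal P,\quad(\mathbf d,\mathbf T)\in\mathcal F_1. \tag{2}$$

Here $\mathbf c$ is rational, and $\mathcal P$ is a bounded polyhedron given by rational linear inequalities. These include (1) and $T_i\le H$ for an integer $H$. All numbers are written in binary.

For example, a fixed period is an equality constraint. An end-to-end deadline $D_\chi$ on a chain $\chi$ is the constraint $\sum_{i\in\chi}(d_i+T_i)\le D_\chi$. A minimum laxity is expressed with one auxiliary variable. With fixed periods, (2) is the virtual deadline form of the problem of Zhao and Zeng (2019), restricted to real auxiliary variables.

**Definition 2** An algorithm for (2) has *speedup factor* $s$ if it always does one of the following.

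- It reports, correctly, that (2) is infeasible.
- It returns $\mathbf x\in\mathcal P$ and priority orders that meet $(\mathbf d,\mathbf T)$ at speed $s$, where $\mathbf c^\top\mathbf x$ is at most the cost of every feasible solution of (2).

Given a priority order, let $hep(i)$ consist of $\tau_i$ and the tasks of higher priority on its resource. Define

$$W_i(t)=\sum_{j\in hep(i)}\left\lceil \frac{t}{T_j}\right\rceil C_j .$$

On a non-preemptive resource, let $B_i$ be the largest execution time of a task with lower priority than $\tau_i$, or 0 if there is none. On a preemptive resource, let $B_i=0$. We use the following standard busy period bound.

**Lemma 1** *If $B_i+W_i(t)\le st$ for some $t\in(0,d_i]$, then at speed $s$ every job of $\tau_i$ finishes within $d_i$ of its release.*

*Proof* Let a job of $\tau_i$ be released at $r$ and finish at $f$. Let $t_0\le r$ be the latest instant by which all jobs of $hep(i)$ released strictly earlier have finished. Throughout $(t_0,f)$ the resource executes jobs of $hep(i)$ released at or after $t_0$, apart from at most $B_i$ units of lower priority work.

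Suppose that $f>t_0+t$. Since $st-B_i\ge W_i(t)$, all jobs of $hep(i)$ released in $[t_0,t_0+t)$ finish by $t_0+t$. If $r<t_0+t$, this contradicts $f>t_0+t$. Otherwise it contradicts the choice of $t_0$. Hence $f-r\le t\le d_i$. □

The *deadline monotonic* (DM) order gives higher priority to smaller $d_i$, with ties broken by index.

## 3 The concept of workload cut

Sections 3 to 5 consider a single resource. A *count vector* $\mathbf n$ assigns a non-negative integer $n_i$ to each of its tasks. We write

$$S=\{i:n_i\ge1\},\qquad A=\{i:n_i\ge 2\},\qquad Z=\sum_{i\in S}n_iC_i,\qquad Y=\sum_{i\in A}C_i .$$

Note that $Y\le Z/2$. Let $B$ be the largest execution time of a task of the resource outside $S$, or 0 if there is none.

**Definition 3** On a preemptive resource, the *workload cut* of $\mathbf n$ is

$$\sum_{i\in S\setminus A}C_id_i+\sum_{i\in A}n_i(n_i-1)\,C_iT_i\ \ge\ \frac{Z^2}{2}. \tag{3}$$

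On a non-preemptive resource, it is

$$\sum_{i\in S}C_id_i+\sum_{i\in A}\bigl(n_i(n_i-1)-1\bigr)C_iT_i\ \ge\ \frac{Z(Z+B)-Y^2}{2}. \tag{4}$$

For a fixed $\mathbf n$, both inequalities are linear in $(\mathbf d,\mathbf T)$ and do not mention priorities. When $A=\emptyset$, (3) follows from the classical completion time inequality for one-shot jobs (Queyranne 1993). The new content is in the terms for tasks that recur.

To prove the cuts, fix a priority order that meets $(\mathbf d,\mathbf T)$ at speed 1, and fix $\mathbf n$. In the *reference schedule*, each task $\tau_i$ with $i\in S$ releases exactly $n_i$ jobs of length $C_i$, at times $0,T_i,\dots,(n_i-1)T_i$.

On a non-preemptive resource with $B>0$, we also fix $\beta\in(0,B)$. A task outside $S$ releases one *blocking job* of length $B$ at time $\beta-B$, and this job occupies the resource until $\beta$. In all other cases we set $\beta=0$. No other job is released.

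The job of a task released at 0 is its *initial* job, and its remaining jobs are *repeat* jobs. Among the repeat jobs, the one released at $T_i$ is the *second* job and the others are *later* jobs. Since $d_i\le T_i$, the predecessor of a repeat job (the previous job of the same task) finishes by the release of that repeat job.

**Definition 4** A *burst* is a maximal interval throughout which the resource executes repeat jobs.

For a given burst we use the following notation.

- $u$ is its starting time.
- $p$ is the total length of its second jobs, and $q$ that of its later jobs.
- Its later jobs, in order of release, have release times $r_1\le r_2\le\cdots$ and lengths $c_1,c_2,\dots$.
- $q_l=c_1+\dots+c_l$.

**Lemma 2** *The reference schedule has the following properties.*

*(a) Initial jobs finish in priority order. No repeat job is pending at an instant when the scheduler selects an initial job.*

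*(b) Each repeat job executes entirely within one burst.*

*(c) If the $l$-th later job of a burst has $r_l\ge u$, then $2r_l\ge u+p+q_l$.*

*Proof* (a) Initial jobs are released together, so they finish in priority order. If a repeat job is pending, the initial job of its task has finished. That task therefore has higher priority than every task with an unfinished initial job, and no initial job can be selected.

(b) At the end of a burst, the resource idles or selects an initial job. In both cases no repeat job is pending.

(c) The predecessors of the second jobs of the burst are initial jobs. They have total length $p$ and finish by $u\le r_l$. The predecessors of the first $l$ later jobs are repeat jobs. They have total length $q_l$ and finish by $r_l$. All these jobs execute in $[0,r_l]$, so $r_l\ge p+q_l$. Adding $r_l\ge u$ gives the claim. □

The *moment* $\mu(J)$ of a set $J$ of jobs is the integral of $t$ over the times $t$ at which a job of $J$ executes. It is additive over disjoint sets. If $J$ has total length $z$, then

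$$\mu(J)\ge z\left(a+\frac z2\right)\ \text{ if $J$ executes after } a,\qquad \mu(J)\le z\left(a-\frac z2\right)\ \text{ if $J$ finishes by } a. \tag{5}$$

In particular, the jobs of $S$ have total moment at least $Z(\beta+Z/2)$. A burst fills the interval $[u,u+p+q)$, and $\sum_l c_lq_l\ge q^2/2$. Therefore

$$\mu(\text{burst})=pu+\frac{p^2}{2}+q\left(u+p+\frac q2\right)\le pu+\frac{p^2}{2}+\sum_l c_l\,(u+p+q_l). \tag{6}$$

## 4 Preemptive scheduling

The main idea is to pair each second job with the initial job of its task. The second jobs of a burst may run well after they are released. However, their initial jobs must all fit before the burst, and the two effects cancel.

**Theorem 3** *On a preemptive resource, every $(\mathbf d,\mathbf T)\in\mathcal F_1$ satisfies (3) for every count vector.*

*Proof* Consider a burst. Just before $u$, the resource idles or executes an initial job, so no repeat job is pending. Hence every job of the burst is released at or after $u$. By (6) and Lemma 2(c),

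$$\mu(\text{burst})\le pu+\frac{p^2}{2}+\sum_l 2c_lr_l .$$

Attach to the burst the initial jobs of the tasks whose second jobs it contains. They have total length $p$ and finish by $u$. By (5), their moment is at most $pu-p^2/2$.

The burst and its attached jobs thus have moment at most $2pu+\sum_l2c_lr_l$. Since the second jobs are released at or after $u$, this is at most the sum, over all jobs of the burst, of twice the length times the release time.

Summing over the bursts counts every job of every task in $A$ exactly once. These jobs therefore have moment at most

$$\sum_{i\in A}2C_i\sum_{k=1}^{n_i-1}kT_i=\sum_{i\in A}n_i(n_i-1)C_iT_i .$$

The single job of a task $\tau_i$ with $i\in S\setminus A$ has moment at most $C_id_i$. The total moment is at least $Z^2/2$, which gives (3). □

Conversely, a task that fails the test of Lemma 1 at speed 2 identifies a violated cut.

**Lemma 4** *Let $(\mathbf d,\mathbf T)$ satisfy (1), and use the DM order. Fix $\tau_i$. Set $n_j=\lceil d_i/T_j\rceil$ for $j\in hep(i)$ and $n_j=0$ otherwise. Then $Z=W_i(d_i)$, and the left side of (3) is at most $Zd_i$. In particular, (3) is violated if $W_i(d_i)>2d_i$.*

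*Proof* Every $j\in S$ has $d_j\le d_i$ and $(n_j-1)T_j<d_i$. So the term of $\tau_j$ in (3) is at most $n_jC_jd_i$. If $Z>2d_i$, then $Zd_i<Z^2/2$. □

**Example 1** Theorem 3 depends on priorities being fixed. Take one task with $C=2$ and $d=T=4$, and four tasks with $C=1$, $T=8$ and deadlines $1,2,5,6$. The demands due by times $1,2,4,5,6,8$ are $1,2,4,5,6,8$, and the pattern repeats with period 8. So earliest deadline first (EDF) scheduling meets all deadlines. Yet for $\mathbf n=(2,1,1,1,1)$, the left side of (3) is $16+14=30$ and the right side is 32.

## 5 Non-preemptive scheduling

Without preemption, repeat jobs can be released while an initial job of lower priority holds the resource. A burst may then start after some of its jobs are released. To compensate, we use the fact that the same lower priority task acts as a blocker in another legal release sequence.

Let $f_a$ be the finishing time of the initial job of $\tau_a$ in the reference schedule. Clearly $f_a\le d_a$.

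**Lemma 5** *Let the resource be non-preemptive, and let $j\in S$.*

*(a) If $a\in S$ and $\tau_a$ has higher priority than $\tau_j$, then $d_a-f_a+\beta\ge C_j$.*

*(b) Consider a nonempty set of repeat jobs of tasks other than $\tau_j$. If they have total length $z$ and are all released by time $r$, then $r\ge C_j+z$.*

*Proof* For $\gamma\in(0,C_j)$, modify the release sequence as follows. Remove the blocking job, if there is one. Let $\tau_j$ release a single job at time $\gamma-C_j$, so that it occupies the resource until $\gamma$. The modified sequence is legal, so all its deadlines are met.

(a) If $C_j\le\beta$, the claim follows from $f_a\le d_a$. Otherwise take $\gamma\in(\beta,C_j)$. Let $V(t)$ be the total length of the jobs released in $[0,t]$ by tasks of $S$ with higher priority than $\tau_a$. This function is the same in both sequences.

In the reference schedule, the initial job of $\tau_a$ starts at the least $t\ge0$ with $\beta+V(t)\le t$. In the modified schedule it starts at the least $t\geq 0$ with $\gamma+V(t)\le t$, which we call $t'$. The time $t=t'-(\gamma-\beta)\ge 0$ satisfies

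$$\beta+V(t)\le\beta+V(t')\le t.$$

So the job starts at least $\gamma-\beta$ later in the modified schedule, and $d_a\ge f_a+\gamma-\beta$. Let $\gamma\to C_j$.

(b) In the modified schedule, the predecessors of the given jobs execute within $[\gamma,r]$. Hence $r\ge\gamma+z$. Let $\gamma\to C_j$. □

**Theorem 6** *On a non-preemptive resource, every $(\mathbf d,\mathbf T)\in\mathcal F_1$ satisfies (4) for every count vector.*

*Proof* Consider a burst, and call a job of it *early* if it is released before $u$. Let $P$ be the total length of the second jobs in all previous bursts.

Suppose that the burst has an early job. Then the resource is busy just before $u$. It is not executing the blocking job, because the initial job of the early job's task has already finished. So the initial job of some task $\tau_j$ executes in $[u-C_j,u)$. Two facts follow.

- By Lemma 2(a), every job of the burst is released after $u-C_j$.
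- The task of an early job finishes its initial job strictly before $u$. It is therefore different from $\tau_j$ and has higher priority.

*Second jobs.* If the burst contains the second job of $\tau_a$, then

$$u\le T_a+d_a-f_a+\beta. \tag{7}$$

If that job is not early, (7) follows from $T_a\ge u$ and $d_a\ge f_a$. If it is early, (7) follows from $T_a>u-C_j$ and Lemma 5(a).

*Later jobs.* Suppose that the $l$-th later job is early. Then the first $l$ later jobs are all early, so none of them belongs to $\tau_j$. Lemma 5(b) gives $r_l\ge C_j+q_l$. Adding $r_l>u-C_j$ yields

$$2r_l\ge u+q_l. \tag{8}$$

This is weaker than Lemma 2(c) by $p$, so we bound the total length of the early later jobs. They belong to distinct tasks, because the successor of a job of the burst is released after $u$. Each of these tasks has finished its second job before $u$, that is, in a previous burst. Hence their total length is at most $P$.

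*Summation.* Substituting (7), (8) and Lemma 2(c) into (6) gives

$$\mu(\text{burst})\le\sum_{a}C_a(T_a+d_a-f_a+\beta)+\sum_l2c_lr_l+\frac{p^2}{2}+pP,$$

where $a$ ranges over the tasks whose second job lies in the burst.

Now sum over all bursts. The terms $p^2/2+pP=\bigl((P+p)^2-P^2\bigr)/2$ telescope to $Y^2/2$. The later jobs of a task $\tau_i$ with $i\in A$ contribute

$$2C_i\sum_{k=2}^{n_i-1}kT_i=\bigl(n_i(n_i-1)-2\bigr)C_iT_i .$$

Finally, add the initial jobs. That of $\tau_i$ has moment at most $C_if_i$. This cancels the term $-C_if_i$ when $i\in A$, and is at most $C_id_i$ otherwise. We obtain

$$Z\left(\beta+\frac Z2\right)\le\sum_{i\in S}C_id_i+\sum_{i\in A}\bigl(n_i(n_i-1)-1\bigr)C_iT_i+\beta Y+\frac{Y^2}{2}.$$

Since $Y\le Z/2$, this gives (4) with $\beta$ in place of $B$. If $B>0$, let $\beta\to B$. □

Because of the term $-Y^2/2$ in (4), a violated cut must be chosen with more care than in Lemma 4. We count only as many jobs as are needed to overload the resource.

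**Definition 5** Use the DM order, and suppose that $B_i+W_i(d_i)>2d_i$. List the jobs that the tasks $\tau_j$ of $hep(i)$ release at the times $kT_j<d_i$, for $k=0,1,\dots$. Order them by release time, with ties broken by index. Take the shortest prefix that contains all initial jobs and has total length greater than $2d_i-B_i$. The *critical count vector* of $\tau_i$ records how many jobs of each task this prefix contains.

The prefix exists, since the whole list has length $W_i(d_i)$. For the critical count vector, $S=hep(i)$ and $B=B_i$.

**Lemma 7** *Let $(\mathbf d,\mathbf T)$ satisfy (1), and use the DM order on a non-preemptive resource. If $B_i+W_i(t)>2t$ for all $t\in(0,d_i]$, then (4) is violated for the critical count vector of $\tau_i$.*

*Proof* Let $\eta=B+Z-2d_i>0$. The right side of (4) equals

$$Zd_i+\frac{\eta Z}{2}-\frac{Y^2}{2}. \tag{9}$$

For $j\in A$, let $a_j=(n_j-1)T_j\in(0,d_i)$ be the release time of the last counted job of $\tau_j$. Since $d_j\le T_j$, the terms of $\tau_j$ on the left side of (4) sum to at most $n_jC_ja_j$. For $j\in S\setminus A$, the term is at most $C_jd_i$. So the left side is at most

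$$Zd_i-\sum_{j\in A}n_jC_j(d_i-a_j)\le Zd_i-2\sum_{j\in A}C_j(d_i-a_j). \tag{10}$$

If $A=\emptyset$, this is smaller than (9), and we are done.

Otherwise, for $j\in A$ let $y_j$ be the sum of $C_l$ over the tasks $l\in A$ with $a_l\ge a_j$. The prefix contains all jobs released before $a_j$, and also the last counted job of each such task. Hence $Z\ge W_i(a_j)+y_j$. The hypothesis at $t=a_j$ gives

$$2d_i+\eta=B+Z>2a_j+y_j .$$

Multiply by $C_j$ and sum over $A$. Using $\sum_{j\in A}C_jy_j\ge Y^2/2$ and $Y\le Z/2$, we get

$$2\sum_{j\in A}C_j(d_i-a_j)>\frac{Y^2}{2}-\eta Y\ge\frac{Y^2}{2}-\frac{\eta Z}{2}.$$

So (10) is strictly smaller than (9). □

## 6 Cut guided optimization

Algorithm 1 examines a candidate design on one resource. Where the MUDA framework produces a disjunction, it produces one linear inequality. It never computes a WCRT, which is NP-hard in general (Eisenbrand and Rothvoß 2008).

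**Algorithm 1** Finding a violated workload cut

```
 1: function FindCut(resource, d, T)
 2:   order the tasks by DM
 3:   for each task τ_i with B_i + W_i(d_i) > 2 d_i do
 4:     if the resource is preemptive then
 5:       n = the count vector of Lemma 4
 6:     else
 7:       n = the critical count vector of τ_i
 8:     end if
 9:     if (d, T) violates the workload cut of n then
10:       return this cut
11:     end if
12:   end for
13:   return accept
14: end function
```

**Lemma 8** *Let $(\mathbf d,\mathbf T)$ satisfy (1). If Algorithm 1 accepts, then the DM order meets $(\mathbf d,\mathbf T)$ at speed 2 on the resource. On rational input, the algorithm runs in polynomial time.*

*Proof* Suppose that $\tau_i$ can miss its deadline at speed 2. By Lemma 1, $B_i+W_i(t)>2t$ for all $t\in(0,d_i]$. By Lemma 4 or Lemma 7, the cut examined for $\tau_i$ is violated, so the algorithm does not accept.

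For the running time, only Line 7 needs comment, since the list in Definition 5 can be exponentially long. A repeat job in the list belongs to the prefix exactly when the jobs before it have total length at most $2d_i-B_i$. For the job released by $\tau_j$ at $kT_j$, this total is computed with one floor or ceiling per task, and it increases with $k$. So each $n_j$ can be found by binary search. □

**Theorem 9** *Let $\mathcal K$ be the convex set of vectors $(\mathbf d,\mathbf T)$ that satisfy (1) and all workload cuts of all resources. Then*

$$\operatorname{conv}(\mathcal F_1)\subseteq\mathcal K\subseteq\mathcal F_2 ,$$

*and the DM orders meet every point of $\mathcal K$ at speed 2.*

*Proof* Theorems 3 and 6 give $\mathcal F_1\subseteq\mathcal K$, and $\mathcal K$ is convex. Algorithm 1 accepts every point of $\mathcal K$ on every resource, so Lemma 8 applies. □

To optimize, we use the ellipsoid method in the following form (Grötschel et al. 1988, Theorem 6.4.1). Suppose that a polyhedron in $\mathbb R^N$ is defined by inequalities of encoding length at most $\varphi$. Suppose also that an oracle, given a rational point, either confirms membership or returns a violated inequality. Then one can find a point of the polyhedron, or determine that it is empty, with a number of steps and oracle calls polynomial in $N$ and $\varphi$.

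**Theorem 10** *Problem (2) has a deterministic polynomial-time algorithm with speedup factor 2, for any number of preemptive and non-preemptive resources.*

*Proof* Let $\mathcal Q$ be the set of points of $\mathcal P$ that satisfy all workload cuts whose counts are at most $H$. This is a bounded polyhedron, and each defining inequality has polynomial encoding length. By Theorems 3 and 6, it contains every feasible solution of (2). On a point of $\mathcal P$, Algorithm 1 uses only counts $n_j\le\lceil d_i/T_j\rceil\le H$.

Let $\theta^*$ be the minimum cost over $\mathcal Q$, with $\theta^*=\infty$ if $\mathcal Q$ is empty. By the standard bounds on vertex size, we can compute an integer $L$ of polynomial length such that a finite $\theta^*$ has absolute value and denominator at most $L$.

Call a point of $\mathcal P$ *accepted* if Algorithm 1 accepts it on every resource. By Lemma 8, it suffices to prove that $\mathcal Q$ is empty or to find an accepted point of cost at most $\theta^*$.

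*Step 1: Testing a cost bound.* For a rational $\theta$, run the ellipsoid method on $\mathcal Q_\theta=\mathcal Q\cap\{\mathbf c^\top\mathbf x\le\theta\}$. For each queried point, first check the inequalities of $\mathcal P$ and the cost bound. If they hold, run Algorithm 1 on every resource. Return any violated inequality found. If none is found, stop with the queried point, which is accepted.

Until it stops, this procedure answers as a valid oracle for $\mathcal Q_\theta$ would. So it ends in polynomial time. If the ellipsoid method itself outputs a point of $\mathcal Q_\theta$, that point is also accepted. The test therefore either proves $\theta^*>\theta$, or yields an accepted point of cost at most $\theta$.

*Step 2: Bisection.* Test $\theta=L$. If this proves $\theta^*>L$, then $\mathcal Q$ is empty, and we report infeasibility. Otherwise set $\theta_0=-L-1$ and $\theta_1=L$. Bisect while maintaining $\theta^*>\theta_0$ and a stored accepted point of cost at most $\theta_1$. Stop when $\theta_1-\theta_0<1/L^2$.

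*Step 3: Final test.* The interval $(\theta_0,\theta_1]$ contains at most one fraction $\theta'$ with denominator at most $L$. If it exists, it can be found by continued fractions, and it satisfies $\theta'\le\theta^*$. Test it, and return the accepted point if one is found. If there is no such fraction, or the test proves $\theta^*>\theta'$, then $\theta^*>\theta_1$ and we return the stored point. In both cases the priorities are the DM orders. □

## 7 Optimality of the speedup factor

We first show that the constant in Theorem 9 cannot be reduced.

**Example 2** Take $k$ tasks with $C_i=1$ and $T_i=k+1$ on one resource of either kind. In any priority order, give the task of rank $\rho\in\{1,\dots,k\}$ the deadline $\rho+1$, where rank 1 is the highest priority. Since $B_i+W_i(\rho+1)\le1+\rho$, Lemma 1 shows that these deadlines are met at speed 1.

Averaging over the $k$ cyclic shifts of the order gives every task the deadline $(k+3)/2$. If all tasks are released together at speed $s$, the last one finishes at $k/s$. So the average is schedulable only if $s\ge 2k/(k+3)$, which tends to 2.

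To turn this example into a lower bound for all efficient algorithms, we make many copies of the resource and connect them by chains. We rely on the following result.

**Theorem 11** (Guruswami and Lee 2018) *Fix integers $Q,k,c\ge2$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *Yes: the vertices have a $k$-coloring in which every color appears at least $Q-1$ times in every hyperedge.*
- *No: every $c$-coloring of the vertices has a monochromatic hyperedge.*

**Theorem 12** *Fix $s\in[1,2)$. It is NP-hard to distinguish feasible instances of (2) from instances in which no point of $\mathcal P$ is schedulable at speed $s$. Hence, unless P = NP, no polynomial-time algorithm has speedup factor $s$.*

*This holds for preemptive and for non-preemptive resources. It holds even if all execution times are 1, all periods are fixed and equal, and the only further constraints are end-to-end deadlines. The number of tasks per resource and per chain can be bounded by a constant depending only on $s$.*

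*Proof* Choose an even $k$ with $k/s>k/2+2$, and apply Theorem 11 with $Q=c=k$. Every hyperedge then has $k^2$ vertices.

For each vertex $v$, create a resource with tasks $\tau_{v,1},\dots,\tau_{v,k}$, each of execution time 1 and period $k+1$. For each hyperedge $h$ and each $j\in\{1,\dots,k\}$, create a chain through the tasks $\tau_{v,j}$ with $v\in h$. Give it the end-to-end deadline $k^2(3k/2+3)$. After subtracting the periods, the constraint reads

$$\sum_{v\in h}d_{v,j}\le k^2\left(\frac k2+2\right). \tag{11}$$

*Yes case.* Let $\kappa$ be the promised coloring. Give $\tau_{v,j}$ the rank $1+((j+\kappa(v))\bmod k)$, and a deadline one greater than its rank. By Example 2, all deadlines are met at speed 1.

For a fixed $j$, colors correspond bijectively to ranks. So each rank occurs at least $k-1$ times on each chain. The remaining $k$ tasks of the chain have deadlines at most $k+1$. The left side of (11) is therefore at most

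$$(k-1)\frac{k(k+3)}{2}+k(k+1)=\frac{k(k^2+4k-1)}{2}\le k^2\left(\frac k2+2\right).$$

*No case.* Take any deadlines that are met at speed $s$. On the resource of each vertex $v$, release all tasks together. Some task $\tau_{v,j(v)}$ finishes at time $k/s$, so $d_{v,j(v)}\ge k/s$.

The map $v\mapsto j(v)$ is a $k$-coloring. Hence some hyperedge $h$ is monochromatic, say with color $j$. The deadlines on the chain of $(h,j)$ sum to at least $k^2\cdot k/s$, which violates (11). □

## 8 Applicability to other design problems

When periods can be chosen freely, the speedup can be exchanged for an approximation ratio on the original hardware.

**Corollary 13** *Suppose that all periods are free real variables, that every task lies on a chain, and that each chain $\chi$ has a positive integer target $D_\chi$. Consider minimizing*

$$\lambda=\max_\chi\frac{1}{D_\chi}\sum_{i\in\chi}(d_i+T_i)$$

*over $\mathcal F_1$. A design that is schedulable at speed 1, with value at most twice the optimum, can be found in polynomial time.*

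*Proof* Setting every $d_i$ and $T_i$ to $\sum_jC_j$ gives a point of $\mathcal F_1$ by Lemma 1. Let $\lambda_0$ be its value. Every design of value at most $\lambda_0$ has all periods at most $H=\lceil\lambda_0\max_\chi D_\chi\rceil$. So the problem has the form (2), with an auxiliary variable $\lambda\in[0,\lambda_0]$, and it is feasible.

Theorem 10 returns $(\mathbf d,\mathbf T)\in\mathcal F_2$ whose value is at most the optimum. Stretching time by a factor of 2 shows that the same priorities meet $(2\mathbf d,2\mathbf T)$ at speed 1. □

The allocation can also be a design variable. Call a resource a *cluster* if it consists of $m$ identical preemptive processors, among which its tasks must be partitioned. Schedulability now means that a suitable partition and priority orders exist. We assume that $\mathcal P$ and $\mathbf c$ do not depend on the partition.

**Theorem 14** *Theorem 10 extends to systems with clusters, and the algorithm also returns the partitions, if each cluster of $m$ processors runs at speed $3-1/m$. If $\mathcal P$ implies $C_i\le\delta d_i$ for all tasks of a cluster, then speed $2+(1-1/m)\delta$ suffices for that cluster.*

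*Proof* Fix a count vector on the cluster and a schedulable partition. Let $Z_1,\dots,Z_m$ be the parts of $Z$ on the individual processors. Sum (3) over the processors. Since $\sum_\ell Z_\ell^2\ge Z^2/m$, inequality (3) holds for the cluster with right side $Z^2/(2m)$.

Use these inequalities as the cuts of the cluster, with the DM order taken over all its tasks. By the bound $Zd_i$ in Lemma 4, a task with $W_i(d_i)>2md_i$ yields a violated cut. The proof of Theorem 10 therefore either establishes infeasibility, or returns a point of the required cost with $W_i(d_i)\le2md_i$ for every task of the cluster.

Now allocate the tasks in DM order. Place $\tau_i$ on a processor that minimizes $\sum_j\lceil d_i/T_j\rceil C_j$ over the tasks already there. Since $\lceil d_i/T_i\rceil=1$, this minimum is at most $(2md_i-C_i)/m$. After adding $\tau_i$, the sum is at most

$$2d_i+\left(1-\frac1m\right)C_i\le\left(2+\left(1-\frac1m\right)\delta\right)d_i .$$

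Tasks placed later have lower priority and do not delay $\tau_i$. So Lemma 1 applies with $t=d_i$. By (1), we may always take $\delta=1$. □

We do not claim that the constants in this section are optimal. Our results also do not cover integer design variables, such as a discrete menu of periods or the binary buffer variables in the fuel injection study of Zhao and Zeng (2019). Deadlines beyond the period and release jitter are outside the model.

## 9 Related work

When deadlines and periods are given, priority assignment on one resource is well understood. DM is optimal for preemptive tasks with constrained deadlines (Leung and Whitehead 1982), and Audsley's algorithm applies to many other models (Audsley 2001). In problem (2) the deadlines are themselves unknown and are coupled across resources.

For such design problems, Davare et al. (2007) optimize periods by geometric programming, and Zhu et al. (2012) optimize allocation and priorities by integer programming. The closest works are the MUDA framework (Zhao and Zeng 2019) and its extension to periods (Zhao et al. 2018). We take from them the virtual deadline formulation and the plan of learning the schedulable region from rejected candidates. More recently, Paladino et al. (2024) optimize per-core priorities for chain latency, and Wang et al. (2024) combine numerical optimization with a search over priorities. We know of no published polynomial-time algorithm for (2) with a bounded speedup factor. For EDF with fixed periods, Bini and Buttazzo (2009) describe the region of feasible deadlines and a convex approximation of it.

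Classical speedup results compare scheduling policies on a *given* task set. Against EDF, preemptive fixed-priority scheduling has a factor of about 1.763 for constrained deadlines (Davis et al. 2009) and 2 for arbitrary deadlines (Davis et al. 2015). Our factor measures a different quantity: both sides use fixed priorities, and the loss comes from choosing the parameters efficiently. For given parameters on $m$ processors, greedy DM partitioning has factor $3-1/m$ (Fisher et al. 2006), which Chen (2015) improves to 2.84306 for constrained deadlines. The greedy step in Theorem 14 follows this line of work.

Our method builds on the polyhedral theory of one-shot jobs. The completion time inequalities are studied by Queyranne (1993). Sorting jobs by their values in a linear program loses a factor of 2 per job (Hall et al. 1997), and the moment of a job is its length times its mean busy time (Goemans et al. 2002). Mastrolilli et al. (2013) give a 2-approximation for unweighted min-max sequencing under scenarios, and prove NP-hardness below $6/5$.

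For recurring preemptive tasks, the one-shot inequalities and the condition that utilization is at most 1 directly give $W_i(d_i)\le 3d_i$. The workload cuts show that recurrence, variable periods and blocking can all be handled with no loss beyond the one-shot factor of 2.

Two other techniques come from earlier work. Stopping the ellipsoid method as soon as a point can be rounded goes back to Carr et al. (2000). Structured hypergraph problems were used to prove tight scheduling hardness by Bansal and Khot (2010) and Sachdeva and Saket (2013).

## 10 Conclusion

We studied priority and period optimization under linear constraints, for independent sporadic tasks with constrained deadlines and a given allocation. The schedulable region is convex up to a factor of 2 in speed, on both preemptive and non-preemptive resources. This gives a polynomial-time algorithm with speedup factor 2, and no smaller constant is possible unless P = NP.

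Two questions remain. With free allocation on identical preemptive processors, our results place the best factor between 2 and 3. Also, the polynomial bound relies on the ellipsoid method, and we have not evaluated the cuts experimentally. Since they exclude no schedulable design, they can be added to an exact method such as the MUDA framework, and their effect there deserves study.
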